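\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\title{A short proof that optimal linear attention is\\ preconditioned gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahn, Cheng, Daneshmand and Sra showed that, on random linear regression prompts, the best single layer of linear attention performs one step of gradient descent with an explicit preconditioner. We give a half-page proof of this theorem for unrestricted attention weights and every nonzero covariance. One sign change and one integration by parts show that the error of the gradient step is orthogonal to every output of the layer, and Pythagoras' theorem finishes the proof. The preconditioner appears as the inverse of a mean Jacobian. We also give a short proof of their two theorems on critical points of deep linear transformers. For sparse parameters, it produces an exact critical point in place of approximate ones.
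\end{abstract}

\section{Introduction}

In-context learning is the ability of a trained model to answer a query from examples placed in its prompt, while its weights stay fixed. Linear regression is a standard test case \citep{garg2022}. There, a layer of attention without softmax can be given weights that carry out a gradient step \citep{oswald2023}.

\citet{ahn2023} showed that the training objective favors such weights. Their main result, Theorem~1 of their paper, says that a preconditioned gradient step globally minimizes the loss of a single layer. This loss is not convex in the weights. The proofs we know deal with that by passing to an auxiliary optimization problem, solving it, and transferring the answer back. We ask \emph{whether optimality can be read directly from the error of the gradient step.} It can, and the weights of the competing layer never enter the calculation.

\medskip\noindent\textbf{\emph{Summary of results.}}
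\begin{list}{$\blacktriangleright$}{\leftmargin=1.5em}
\item We prove the single-layer theorem in full (Theorem~\ref{thm:single}). The proof has no diagonalization, convex relaxation, reduction to sparse weights, or derivative of the loss. Its only tool is Gaussian integration by parts, and the only moments it evaluates are covariances. A description of all minimizers follows (Corollary~\ref{cor:all}).
\item We prove both multi-layer theorems of \citet{ahn2023} together, without differentiating through the layers (Theorem~\ref{thm:multi}). For sparse parameters we show that the infimum in their statement is attained.
\end{list}

\subsection{Related works}

The original proof of Theorem~\ref{thm:single} splits the loss into $d$ parts and relaxes each to a convex problem over matrices. It checks the first-order conditions by entrywise fourth-moment calculations, shows that the $d$ solutions come from one pair of weights, and then rotates from diagonal to general covariance. Our proof owes two things to it. Its first-order conditions are, in coordinates, the orthogonality that we prove, and it already uses the sign symmetry of the regression vector.

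The simplest later proof that we know is that of \citet{li2024}, which has two stages. Vanishing odd moments reduce attention to preconditioned gradient descent (their Proposition~1), and the risk is then minimized over preconditioners (their Theorem~1). \citet{zhang2024} have the same two stages for a richer architecture, and they describe all of its minimizers. Both papers allow more general data than we do. Our argument needs neither stage, since it never computes the risk of a competitor.

Three other works are close. \citet{mahankali2023} obtain an identity of the same form as \eqref{eq:pythagoras}, by way of ridge regression and a comparison of the gradients of two losses. Their prior on the regression vector makes the problem isotropic after a change of basis, so it does not cover Theorem~\ref{thm:single}. \citet{zhang2023} reach the same preconditioner by gradient flow. \citet{zhang2025} view the layer as least squares on cubic features, after setting some blocks of the weights to zero; they refer to earlier work for the fact that this loses nothing. Our analytic tool is the identity of \citet{stein1981}, which \citet{ahn2023} apply to ReLU attention. Its use for moments of sample covariance matrices is classical \citep{haff1979}.

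For several layers, \citet{ahn2023} average directional derivatives over random rotations and follow them through the network by induction. \citet{cheng2023} extend those results to nonlinear attention. We apply the same rotations to the loss itself. This is the principle of symmetric criticality of \citet{palais1979}, and \citet{wu2026} use the same equivariance of the gradient for a one-layer transformer. For sparse parameters, the reduction to identity covariance appears in \citet{ott2026}.

\section{Setting: linear transformers on random regression prompts}

We work in the model of \citet{ahn2023}, with arbitrary $n,d\ge1$.

\head{Data distribution.}
The covariates $x_1,\dots,x_n$ and the query $x$ are independent samples from $\N(0,\Sigma)$ on $\R^d$. The regression vector $w\in\R^d$ is independent of them, and $y_i=w^\top x_i$. The prompt is
\[
Z_0=\begin{bmatrix}z_1&\cdots&z_n&z_{n+1}\end{bmatrix}
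=\begin{bmatrix}x_1&\cdots&x_n&x\\ y_1&\cdots&y_n&0\end{bmatrix}.
\]
We write $H=\frac1n\sum_{i=1}^n x_ix_i^\top$. The least-squares objective of the prompt, $R(v)=\frac1{2n}\sum_{i=1}^n(v^\top x_i-y_i)^2$, has gradient $\nabla R(v)=H(v-w)$.

\head{Architecture.}
A linear transformer with $L$ layers has weights $P_\ell,Q_\ell\in\R^{(d+1)\times(d+1)}$ and computes
\begin{equation}\label{eq:layer}
Z_{\ell+1}=Z_\ell+\frac1nP_\ell Z_\ell MZ_\ell^\top Q_\ell Z_\ell
\quad(0\le\ell<L),\qquad
M=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}.
\end{equation}

\head{Training objective.}
The prediction and the in-context loss are\footnote{This is the loss in the proofs of \citet[Appendix~A.1]{ahn2023}. The display defining it in their Section~2 has the opposite sign on the prediction.}
\[
\hy=-[Z_L]_{d+1,n+1},\qquad f=\E\big[(\hy-w^\top x)^2\big].
\]
For Gaussian data, $f$ is a nonnegative polynomial in the weights. Table~\ref{tab:summary} matches our statements with the original ones.

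\begin{table}[h]
\centering\small
\begin{tabular}{l|llll}
Result & In \citet{ahn2023} & $w$ & Setting & Guarantee\\
\hline\hline
Theorem~\ref{thm:single} & Theorem 1 & $\N(0,I)$ & one layer & global minimizer\\
Theorem~\ref{thm:multi}(i) & Theorem 4 & $\N(0,\Sigma^{-1})$ & \eqref{eq:block} & arbitrarily small gradient\\
Theorem~\ref{thm:multi}(ii) & Theorem 3 & $\N(0,\Sigma^{-1})$ & \eqref{eq:block}, $B=0$ & exact critical point\\
\hline\hline
\end{tabular}
\caption{The results proved in this paper.}
\label{tab:summary}
\end{table}

\section{The single-layer optimum as an orthogonal projection}

Take $L=1$, and let $\hy_{P,Q}$ be the prediction made with weights $P,Q$.

\begin{theorem}[\textbf{Single layer; arbitrary covariance}]\label{thm:single}
Let $\Sigma\succeq0$ be nonzero and let $w\sim\N(0,I_d)$. Define
\[
\Gamma=\frac{n+1}{n}\Sigma+\frac{\tr\Sigma}{n}I_d,\qquad
P_\star=\begin{bmatrix}0_{d\times d}&0\\0&1\end{bmatrix},\qquad
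Q_\star=-\begin{bmatrix}\Gamma^{-1}&0\\0&0\end{bmatrix},
\]
and put $\hy_\star=\hy_{P_\star,Q_\star}$. For all $P,Q\in\R^{(d+1)\times(d+1)}$,
\begin{equation}\label{eq:pythagoras}
f(P,Q)=f(P_\star,Q_\star)+\E\big[(\hy_{P,Q}-\hy_\star)^2\big].
\end{equation}
In particular, $(\gamma P_\star,\gamma^{-1}Q_\star)$ is a global minimizer of $f$ for every $\gamma\ne0$.
\end{theorem}

The proof is in Appendix~\ref{app:single}. If $\Sigma$ has eigenvalues $\lambda_j$, then $\Gamma^{-1}$ is diagonal in the same basis, with entries $1/(\frac{n+1}{n}\lambda_j+\frac1n\sum_k\lambda_k)$. This is how \citet{ahn2023} write it; their formula, too, requires $\Sigma\neq0$. The proof gives the optimum the following meaning.
\begin{list}{$\bullet$}{\leftmargin=1.5em}
\item We have $\hy_\star=x^\top v$ for $v=-\Gamma^{-1}\nabla R(0)$, a preconditioned gradient step from the origin. This prediction is the orthogonal projection of $w^\top x$ onto the linear span of all single-layer predictions. Non-convexity does no harm because the projection is itself one of those predictions.
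\item The matrix $\Gamma$ is the mean Jacobian of $x_i\mapsto Hx_i$. If $H$ did not depend on $x_i$, that mean would be $\Sigma$. The finite-sample correction $\frac1n(\Sigma+(\tr\Sigma)I_d)$ records the influence of one example on $H$.
\end{list}

By \eqref{eq:pythagoras} the optimal prediction is unique. This determines the weights on which the prediction depends, namely the last row $b^\top$ of $P$ and the matrix $C$ formed by the first $d$ columns of $Q$. Below, $e_j$ is the $j$th coordinate vector of $\R^{d+1}$.

\begin{corollary}[\textbf{All minimizers}]\label{cor:all}
In Theorem~\ref{thm:single}, suppose that $\Sigma\succ0$. For $d\ge2$, the global minimizers are exactly the weights with
\[
b=\gamma e_{d+1},\qquad C=-\gamma^{-1}\begin{bmatrix}\Gamma^{-1}\\0\end{bmatrix}
\qquad\text{for some }\gamma\ne0.
\]
For $d=1$, they are these weights together with those having $b=\gamma e_1$ and $C=-\gamma^{-1}\Gamma^{-1}e_2$.
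\end{corollary}

See Appendix~\ref{app:all} for the proof, and \citet{zhang2024} for the corresponding statement in their model when $d\ge2$.

\section{Multi-layer transformers with block-diagonal parameters}

Now let $L$ be arbitrary, and restrict the weights to
\begin{equation}\label{eq:block}
P_\ell=\begin{bmatrix}B_\ell&0\\0&1\end{bmatrix},\qquad
Q_\ell=-\begin{bmatrix}A_\ell&0\\0&0\end{bmatrix},\qquad A_\ell,B_\ell\in\R^{d\times d}.
\end{equation}
The blocks need not be symmetric. We write $f(A,B)$ for the loss, and give tuples of matrices the Frobenius inner product.

\begin{theorem}[\textbf{Any number of layers}]\label{thm:multi}
Let $\Sigma\succ0$ and $w\sim\N(0,\Sigma^{-1})$. Let $\cS$ be the linear space of all $(A,B)$ with $A_\ell=a_\ell\Sigma^{-1}$ and $B_\ell=b_\ell I_d$ for real numbers $a_\ell,b_\ell$.
\begin{enumerate}
\item[(i)] The gradient in all the entries of $A$ and $B$ satisfies $\inf_{(A,B)\in\cS}\|\nabla f(A,B)\|^2=0$.
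\item[(ii)] There is a point $(A,0)\in\cS$ at which $\nabla_{A_\ell}f(A,0)=0$ for every $\ell$.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~4 of \citet{ahn2023}, up to the immaterial sign of $A_\ell$. Part (ii) implies their Theorem~3, which asserts only that these gradients can be made arbitrarily small. At the point in (ii), the transformer runs $L$ steps of gradient descent on $R$ with preconditioner $\Sigma^{-1}$ and stepsizes $a_\ell$.

The proof is in Appendix~\ref{app:multi}. In a suitable basis, $\cS$ is the set of weights fixed by all orthogonal transformations. The loss is invariant under them, so its gradient at a point of $\cS$ lies in $\cS$. It is then enough to minimize within $\cS$.

\section{Discussion}

The single-layer theorem comes down to the orthogonality of one vector, $(H-\Gamma)w$, to the quadratic monomials in each example. We close with a consequence of this and with the limits of our results.

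\textbf{Beyond one head.} The proof of \eqref{eq:pythagoras} applies unchanged to every predictor $\sum_{i=1}^n z_i^\top\Phi_i(x)z_i$, where the $\Phi_i$ are square-integrable matrix-valued functions of the query. Hence extra heads, position-dependent weights, and nonlinear processing of the query cannot improve on $\hy_\star$.

\textbf{Beyond one layer.} Theorem~\ref{thm:multi} makes no claim of global optimality, and we have not shown that the infimum in part (i) is attained. We have also not revisited the auxiliary results of \citet{ahn2023} on two symmetric layers and on ReLU attention.

\appendix

\section{Proofs for a single layer}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

We use Stein's identity: if $\xi\sim\N(0,\Sigma)$ and $g:\R^d\to\R^d$ is a polynomial map with Jacobian $Dg$, then $\E[g(\xi)\xi^\top]=\E[Dg(\xi)]\,\Sigma$. For $\Sigma=I_d$ this is integration by parts, and substituting $\xi=\Sigma^{1/2}\eta$ with $\eta\sim\N(0,I_d)$ gives it for every $\Sigma\succeq0$.

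\head{1. Writing down the prediction.}
By \eqref{eq:layer},
\begin{equation}\label{eq:prediction}
\hy_{P,Q}=-\frac1n\sum_{i=1}^n e_{d+1}^\top P\,z_iz_i^\top\,Q\begin{bmatrix}x\\0\end{bmatrix}.
\end{equation}
For fixed $x$, this is a linear combination of the entries of $x_ix_i^\top$, $y_i^2$ and $y_ix_i$, for $i\le n$. The weights $(\gamma P_\star,\gamma^{-1}Q_\star)$ all give $\hy_\star=x^\top\Gamma^{-1}Hw$, whose error is
\[
\hy_\star-w^\top x=x^\top\Gamma^{-1}r,\qquad r:=(H-\Gamma)w.
\]

\head{2. The vector $r$ is orthogonal to all these entries.}
The sign change $w\mapsto-w$ preserves the distribution of the data, negates $r$, and fixes $x_ix_i^\top$ and $y_i^2$. So only $y_ix_i$ remains. By the product rule, the map $x_i\mapsto Hx_i$ has Jacobian
\[
H+\tfrac1n\big(x_ix_i^\top+\|x_i\|^2I_d\big),
\]
whose mean is $\Gamma$. Stein's identity in the variable $x_i$ therefore gives $\E[Hx_ix_i^\top]=\Gamma\Sigma$. Since $\E[ww^\top]=I_d$,
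\[
\E[r\,y_ix_i^\top]=\E[(H-\Gamma)ww^\top x_ix_i^\top]=\E[Hx_ix_i^\top]-\Gamma\Sigma=0.
\]

\head{3. Pythagoras.}
The query $x$ is independent of $(x_1,\dots,x_n,w)$. Conditioning on it, Steps 1 and 2 give $\E[(\hy_\star-w^\top x)\,\hy_{P,Q}]=0$ for all $P,Q$, including $P_\star,Q_\star$. Thus the two terms on the right of
\[
\hy_{P,Q}-w^\top x=(\hy_\star-w^\top x)+(\hy_{P,Q}-\hy_\star)
\]
are orthogonal, which proves \eqref{eq:pythagoras}. \qed

\subsection{Proof of Corollary~\ref{cor:all}}\label{app:all}

By \eqref{eq:prediction}, all the listed weights predict $\hy_\star$. Conversely, a minimizer has $\hy_{P,Q}=\hy_\star$ almost surely, by \eqref{eq:pythagoras}. Both sides are continuous in $(x_1,\dots,x_n,x,w)$, which has full support, so they agree everywhere. Take $x_1=\dots=x_n=u\ne0$, so that $y=w^\top u$ can be any real number. Comparing coefficients of $x$ gives
\[
(b^\top z)\,C^\top z=-y\,\Gamma^{-1}u,\qquad z=(u,y),
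\]
and by continuity this holds for all $z\in\R^{d+1}$. Hence $b\neq0$, and the hyperplane $b^\perp$ lies in the union of the subspaces $\{y=0\}$ and $\{u=0\}$, so it lies in one of them. In the first case $b=\gamma e_{d+1}$, and cancelling $y$ gives the stated $C$. The second case forces $d=1$ and $b=\gamma e_1$, and cancelling $u$ gives the other family. \qed

\section{Proof for multiple layers (Theorem~\ref{thm:multi})}\label{app:multi}

Split $Z_\ell$ into its first $d$ rows $X_\ell$ and its last row $Y_\ell$. Under \eqref{eq:block}, the recursion \eqref{eq:layer} reads
\begin{equation}\label{eq:XY}
X_{\ell+1}=X_\ell-\tfrac1nB_\ell X_\ell MX_\ell^\top A_\ell X_\ell,\qquad
Y_{\ell+1}=Y_\ell-\tfrac1nY_\ell MX_\ell^\top A_\ell X_\ell.
\end{equation}

\head{1. Changing basis.}
For an invertible $d\times d$ matrix $T$, substitute
\[
(X_0,\ w,\ A_\ell,\ B_\ell)\ \longmapsto\ (TX_0,\ T^{-\top}w,\ T^{-\top}A_\ell T^{-1},\ TB_\ell T^{-1}).
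\]
The labels and the target $w^\top x$ do not change. By induction in \eqref{eq:XY}, each $X_\ell$ becomes $TX_\ell$ and each $Y_\ell$ stays the same, so the prediction does not change either.

The choice $T=\Sigma^{-1/2}$ makes the covariates and $w$ standard Gaussian, and maps $\cS$ onto the tuples of scalar matrices. It acts on $A$ and on $B$ by fixed invertible linear maps, which change the norms of the gradients by at most constant factors. We may therefore assume that $\Sigma=I_d$.

\head{2. The gradient at a point of $\cS$ lies in $\cS$.}
An orthogonal $T$ preserves the distribution of the data. So $f$ is invariant under conjugating all the $A_\ell$ and $B_\ell$ by $T$. This conjugation is a linear isometry that fixes each $\theta\in\cS$, so by the chain rule it fixes $\nabla f(\theta)$. Every block of $\nabla f(\theta)$ thus commutes with all orthogonal matrices. Sign changes of coordinates show that the block is diagonal, and permutations show that it is scalar.

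\head{3. Proof of (i).}
We use a standard penalty argument. For $\varepsilon>0$, the function $f(\theta)+\varepsilon\|\theta\|^2$ attains its minimum over $\cS$ at some $\theta_\varepsilon$, because $f\ge0$. Its gradient $\nabla f(\theta_\varepsilon)+2\varepsilon\theta_\varepsilon$ is orthogonal to $\cS$ by minimality and lies in $\cS$ by Step 2, so it is zero. Comparison with $\theta=0$ gives $\varepsilon\|\theta_\varepsilon\|^2\le f(0)$. Hence
\[
\|\nabla f(\theta_\varepsilon)\|^2=4\varepsilon^2\|\theta_\varepsilon\|^2\le4\varepsilon f(0)\longrightarrow0
\qquad\text{as }\varepsilon\to0.
\]

\head{4. Proof of (ii).}
Step 3, applied to $f(\cdot,0)$, already gives Theorem~3 of \citet{ahn2023}. To get an exact critical point, it suffices to show that $f(A,0)$ attains its minimum over the tuples $A_\ell=a_\ell I_d$. At such a minimum each $\nabla_{A_\ell}f$ has trace zero and is scalar by Step 2, so it vanishes.

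When $B=0$ we have $X_\ell=X_0$. Since $Y_0M=w^\top X_0M$ and $X_0MX_0^\top=nH$, induction in \eqref{eq:XY} gives
\[
Y_\ell=Y_0-v_\ell^\top X_0,\qquad\text{where}\quad v_0=0,\quad v_{\ell+1}=v_\ell-A_\ell^\top H(v_\ell-w).
\]
This is the known description of the forward pass as gradient descent on $R$ (\citealp[Lemma~1]{ahn2023}; in this form, \citealp[Lemma~2.4.9]{ott2026}). It shows that $\hy=v_L^\top x$. For $A_\ell=a_\ell I_d$ it also shows that $w-v_L=p(H)w$ with $p(t)=\prod_{\ell=0}^{L-1}(1-a_\ell t)$, and so
\[
f(A,0)=\E\|p(H)\|_F^2.
\]
The right side is a positive definite quadratic form on the polynomials of degree at most $L$. Indeed, if it vanishes, then the largest eigenvalue of $H$ is almost surely a root of $p$; that eigenvalue has unbounded support, so $p=0$. On a sublevel set of $f$, the coefficients of $p$ are therefore bounded. So are the $a_\ell$, which are the roots of the monic polynomial $t^Lp(1/t)$. The sublevel sets in $(a_0,\dots,a_{L-1})$ are thus compact, and the minimum is attained. \qed

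\end{document}
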